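\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf A Short Proof of the Singular Perturbation Theorem
for Passive Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of a theorem of Petersen on
square, passive linear quantum systems. The theorem assumes that a
singularly perturbed system is physically realizable for every positive
value of the perturbation parameter and that its fast block is invertible.
It concludes that the slow subsystem has no eigenvalue in the open right
half plane and has a transfer function which is unitary on the imaginary
axis. The proof consists of one energy identity and a passage to the limit.
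\end{abstract}

\section{Introduction}\label{sec:intro}

Linear quantum stochastic differential equations (QSDEs) are a standard
model for optical networks and for the coherent controllers built from
them; e.g., see \cite{JNP08,GGY08,MP11,NY17}. When the network is passive,
the equations involve annihilation operators only. Their coefficients
cannot be chosen freely, since they must come from a Hamiltonian, a
coupling and a scattering matrix. This requirement is called physical
realizability, and one would like to know how much of it survives when a
model is simplified.

A common simplification is to remove the fast modes. Control theorists know
this as singular perturbation \cite{KKO86} and physicists as adiabatic
elimination; e.g., see \cite{BVS08,GNW10}. The papers \cite{BVS08,GNW10}
prescribe how the Hamiltonian and the coupling scale with the small
parameter. Petersen \cite{PET13} treated passive linear systems, with as
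many outputs as inputs, without any such prescription. His main theorem
assumes physical realizability for each positive value of the parameter and
an invertible fast block. It states that the eigenvalues of the slow
subsystem lie in the closed left half plane and that its frequency response
is unitary.

The proof in \cite{PET13} starts from a Lyapunov equation characterization
of physical realizability \cite{MP11}. The eigenvalues are located by
quoting a result on Lyapunov equations \cite{BER05} and a theorem on the
spectra of two-time-scale systems \cite{KKO86}. Unitarity is obtained by
writing the perturbed transfer function in block form, expanding it to
first order in the parameter, and carrying out a separate resolvent
calculation. Vuglar and Petersen \cite{VP12} reuse this expansion for
systems which are not passive. We know of no other published proof of the
theorem.

In this paper, we prove the same theorem directly from the definition of
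physical realizability. We leave the parameter on the left side of the
state equation, so that the full system and the slow subsystem are two
cases of one linear system of equations whose coefficients are continuous
in the parameter. A single energy identity then yields both conclusions.
None of the three quoted results is needed, and no block inverse or
expansion is computed. The proof also covers the frequencies at which the
slow subsystem has an imaginary eigenvalue, which are not discussed
separately in \cite{PET13}.

The individual ideas are classical. Viewing a singular perturbation as a
family of descriptor systems goes back at least to Cobb \cite{COB80}. The
energy identity is the usual balance law of a lossless system; e.g., see
\cite{WIL72,MSW06}, and see \cite{GGY08,MP11} for unitarity in the quantum
setting. Our eigenvalue argument is an elementary proof of a special case
of Hurwitz's theorem on zeros of limits \cite{CON78}. The closest limiting
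argument that we know in the quantum literature is due to Gough
\cite[Lemma~10]{GOU15}, who computes the limit of a rescaled resolvent in
block form and applies it under a prescribed scaling of the Hamiltonian and
coupling. Our contribution is to combine these ideas so that the
calculations disappear. No result from these references is used in the
proof.

The paper is arranged as follows. Section~\ref{sec:systems} specifies the
systems and recalls physical realizability. Section~\ref{sec:sing} states
the theorem. Section~\ref{sec:example} gives an example in which the slow
subsystem is not physically realizable, and Section~\ref{sec:concl}
concludes. The complete proof is in the appendix.

\section{A Class of Linear Quantum Systems}\label{sec:systems}

The systems of interest are the QSDEs
\begin{equation}\label{sys}
\begin{aligned}
da(t)&=Fa(t)\,dt+G\,du(t);\\
dy(t)&=Ha(t)\,dt+K\,du(t),
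\end{aligned}
\end{equation}
in which $a$ collects $n$ linear combinations of annihilation operators,
and the input field $u$ and output field $y$ each have $m$ components;
e.g., see \cite{MP11,NY17}. Only the constant complex matrices $F$, $G$,
$H$, $K$ will play a role. We write $^\dagger$ for the conjugate transpose
and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}\label{D1} (See \cite{GGY08,MP11,PET13}.)
We call (\ref{sys}) {\em physically realizable} if
\begin{equation}\label{pr}
F=-\Theta\left(iM+\tfrac12\Lambda^\dagger\Lambda\right);\quad
G=-\Theta\Lambda^\dagger S;\quad H=\Lambda;\quad K=S
\end{equation}
for some matrices $\Theta=\Theta^\dagger>0$, $M=M^\dagger$, $\Lambda$ and
$S$ with $S^\dagger S=I$.
\end{definition}

The transfer function $H(sI-F)^{-1}G+K$ is regarded, as usual, as a matrix
of rational functions of $s$. Thus it has a value at an eigenvalue of $F$
whenever the singularity there is removable.

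\section{Singularly Perturbed Linear Quantum Systems}\label{sec:sing}

We now split the state into slow and fast parts and consider, for
$\epsilon>0$, the system
\begin{equation}\label{full}
\begin{aligned}
da_1(t)&=F_{11}a_1(t)\,dt+F_{12}a_2(t)\,dt+G_1\,du(t);\\
\epsilon\,da_2(t)&=F_{21}a_1(t)\,dt+F_{22}a_2(t)\,dt+G_2\,du(t);\\
dy(t)&=H_1a_1(t)\,dt+H_2a_2(t)\,dt+K\,du(t),
\end{aligned}
\end{equation}
whose coefficient matrices do not depend on $\epsilon$. It takes the form
(\ref{sys}) once the second line is divided by $\epsilon$, and
Definition~\ref{D1} is applied to that form. When the fast block $F_{22}$
is invertible, the {\em slow subsystem} is the system (\ref{sys}) with
matrices
\begin{equation}\label{slow}
\begin{aligned}
F_0&=F_{11}-F_{12}F_{22}^{-1}F_{21};&\quad
G_0&=G_1-F_{12}F_{22}^{-1}G_2;\\
H_0&=H_1-H_2F_{22}^{-1}F_{21};&
K_0&=K-H_2F_{22}^{-1}G_2.
\end{aligned}
\end{equation}
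The following is Theorem~3 of \cite{PET13}, the main result of that paper.

\begin{theorem}\label{T1} (Petersen \cite{PET13}.)
Let $F_{22}$ be invertible, and let (\ref{full}) be physically realizable
for every $\epsilon>0$. Then
\begin{enumerate}
\item[i)] every eigenvalue $\lambda$ of $F_0$ satisfies $\re\lambda\le0$;
\item[ii)] the transfer function $\Phi_0(s)=H_0(sI-F_0)^{-1}G_0+K_0$
satisfies $\Phi_0(i\omega)^\dagger\Phi_0(i\omega)=I$ for every
$\omega\in\mathbb{R}$.
\end{enumerate}
\end{theorem}
The appendix contains the proof.

Note that neither minimality nor stability of $F_{22}$ is assumed. Also,
the matrices $\Theta$ and $M$ in Definition~\ref{D1} may depend on
$\epsilon$ in any way, and need not converge as $\epsilon\to0$. The proof
therefore extracts, for each fixed $\epsilon$, two facts which do not
mention these matrices, and takes limits only in those facts.

\section{Illustrative Example}\label{sec:example}

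An example in \cite{PET13} shows that $F_0$ can have imaginary eigenvalues.
Its slow subsystem still satisfies Definition~\ref{D1}, with $\Theta=I$,
$M=iF_0$, $\Lambda=0$ and $S=-I$. The example below, which is not needed
for the proof, shows that physical realizability itself can be lost. Take
(\ref{full}) with the scalar coefficients
\[
\begin{gathered}
F_{11}=-2i,\quad F_{12}=i,\quad F_{21}=1,\quad F_{22}=-1,\\
G_1=0,\quad G_2=1,\quad H_1=2,\quad H_2=-2,\quad K=1.
\end{gathered}
\]
For $\epsilon>0$, let
\[
\Theta=\frac{1}{2\epsilon}\begin{bmatrix}1&1\\1&2\end{bmatrix};\quad
M=2\epsilon\begin{bmatrix}4&-2\\-2&1\end{bmatrix};\quad
\Lambda=\begin{bmatrix}2&-2\end{bmatrix};\quad S=1.
\]
Then $\Theta>0$, and multiplying out gives
\[
-\Theta\left(iM+\tfrac12\Lambda^\dagger\Lambda\right)
=\begin{bmatrix}-2i&i\\1/\epsilon&-1/\epsilon\end{bmatrix};\quad
-\Theta\Lambda^\dagger S=\begin{bmatrix}0\\1/\epsilon\end{bmatrix}.
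\]
Hence the hypotheses of Theorem~\ref{T1} hold. From (\ref{slow}),
\[
F_0=-i,\quad G_0=i,\quad H_0=0,\quad K_0=-1,
\]
so $\Phi_0\equiv-1$, in agreement with the theorem. However, this slow
subsystem is not physically realizable, because in (\ref{pr}) a zero output
matrix forces a zero input matrix.

The transfer function of the full system is
\[
\frac{\epsilon s^2+2i\epsilon s-(s+i)}{\epsilon s^2+2i\epsilon s+(s+i)}.
\]
At $s=-i$ it equals $1$ for every $\epsilon>0$, whereas $\Phi_0(-i)=-1$.
Thus the transfer functions need not converge to $\Phi_0$ at an eigenvalue
of $F_0$. This is why the last step of the proof treats such frequencies
separately.

\section{Conclusions}\label{sec:concl}

We have derived Petersen's singular perturbation theorem for square,
passive linear quantum systems from an energy identity and the continuity
of determinants and inverses. The example shows that, under the hypotheses
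of the theorem, its conclusion cannot be strengthened to physical
realizability of the slow subsystem.

\section*{Appendix}
\subsection*{Proof of Theorem \ref{T1}.}

Put
\[
E_\epsilon=\begin{bmatrix}I&0\\0&\epsilon I\end{bmatrix};\quad
A=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix};\quad
B=\begin{bmatrix}G_1\\G_2\end{bmatrix};\quad
C=\begin{bmatrix}H_1&H_2\end{bmatrix}.
\]
For $\epsilon\ge0$ and $s\in\mathbb{C}$, consider the equations
\begin{equation}\label{lin}
(sE_\epsilon-A)x=Bv;\qquad w=Cx+Kv
\end{equation}
in complex vectors $x$, $v$, $w$, and let
$p_\epsilon(s)=\det(sE_\epsilon-A)$. Then $p_\epsilon(s)=0$ exactly when
(\ref{lin}) has a solution with $v=0$ and $x\ne0$. Otherwise, (\ref{lin})
gives $w=\Psi_\epsilon(s)v$, where
$\Psi_\epsilon(s)=C(sE_\epsilon-A)^{-1}B+K$.

{\em The case $\epsilon=0$.}
The second block row of (\ref{lin}) says that
$x_2=-F_{22}^{-1}(F_{21}x_1+G_2v)$. Substituting this leaves
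\[
(sI-F_0)x_1=G_0v;\qquad w=H_0x_1+K_0v.
\]
Hence the zeros of $p_0$ are the eigenvalues of $F_0$, and
$\Psi_0(s)=\Phi_0(s)$ for all other $s$.

{\em The case $\epsilon>0$.}
By hypothesis, (\ref{pr}) holds with $F=E_\epsilon^{-1}A$,
$G=E_\epsilon^{-1}B$ and $H=C$. So (\ref{lin}) can be written as
\[
s\Theta^{-1}x=-iMx-\tfrac12\Lambda^\dagger(w+Sv);\qquad \Lambda x=w-Sv.
\]
Multiply the first equation by $2x^\dagger$ and take real parts. Since
$x^\dagger Mx$ is real and $S^\dagger S=I$,
\begin{equation}\label{energy}
2(\re s)\,x^\dagger\Theta^{-1}x
=-\re\left[(w-Sv)^\dagger(w+Sv)\right]=\|v\|^2-\|w\|^2.
\end{equation}
Taking $v=0$ and $x\neq0$ shows that every zero $\mu$ of $p_\epsilon$ has
$\re\mu\le0$. Taking $s=i\omega$ shows that
$\|\Psi_\epsilon(i\omega)v\|=\|v\|$ for all $v$, provided that
$p_\epsilon(i\omega)\ne0$.

{\em Proof of i).}
Suppose that $p_0(\lambda)=0$ with $\re\lambda>0$, and let
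$0\le t\le\re\lambda$. The point $\lambda-t$ is at least as close as
$\lambda$ to each $\mu$ with $\re\mu\le0$. Factoring $p_\epsilon$ into
linear factors, we obtain
\[
|p_\epsilon(\lambda-t)|\le|p_\epsilon(\lambda)|
\quad\text{for all }\epsilon>0.
\]
Letting $\epsilon\to0$ gives $p_0(\lambda-t)=0$ for every such $t$. Then
$F_0$ has infinitely many eigenvalues, which is impossible.

{\em Proof of ii).}
If $p_0(i\omega)\ne0$, then $p_\epsilon(i\omega)\ne0$ for small $\epsilon$,
and continuity of the matrix inverse gives
\[
\|\Phi_0(i\omega)v\|=\lim_{\epsilon\to0^+}\|\Psi_\epsilon(i\omega)v\|=\|v\|
\quad\text{for all }v.
\]
Thus $\Phi_0(i\omega)^\dagger\Phi_0(i\omega)=I$ for all but finitely many
$\omega$. In particular, the rational function $\Phi_0$ is bounded at these
points of the imaginary axis, so it has no pole on the axis. The identity
therefore extends to every $\omega\in\mathbb{R}$ by continuity. $\Box$

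\begin{thebibliography}{99}

\bibitem{JNP08}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of
linear quantum stochastic systems,'' {\em IEEE Trans. Automat. Control},
vol.~53, no.~8, pp.~1787--1803, 2008.

\bibitem{GGY08}
J.~E. Gough, R.~Gohm, and M.~Yanagisawa, ``Linear quantum feedback
networks,'' {\em Phys. Rev. A}, vol.~78, 062104, 2008.

\bibitem{MP11}
A.~I. Maalouf and I.~R. Petersen, ``Bounded real properties for a class of
annihilation-operator linear quantum systems,'' {\em IEEE Trans. Automat.
Control}, vol.~56, no.~4, pp.~786--801, 2011.

\bibitem{NY17}
H.~I. Nurdin and N.~Yamamoto, {\em Linear Dynamical Quantum Systems:
Analysis, Synthesis, and Control}. Springer, 2017.

\bibitem{KKO86}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, {\em Singular Perturbation
Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{BVS08}
L.~Bouten, R.~van Handel, and A.~Silberfarb, ``Approximation and limit
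theorems for quantum stochastic models with unbounded coefficients,''
{\em J. Funct. Anal.}, vol.~254, pp.~3123--3147, 2008.

\bibitem{GNW10}
J.~E. Gough, H.~I. Nurdin, and S.~Wildfeuer, ``Commutativity of the
adiabatic elimination limit of fast oscillatory components and the
instantaneous feedback limit in quantum feedback networks,''
{\em J. Math. Phys.}, vol.~51, 123518, 2010.

\bibitem{PET13}
I.~R. Petersen, ``Singular perturbation approximations for a class of
linear quantum systems,'' {\em IEEE Trans. Automat. Control}, vol.~58,
2013. Theorem numbers refer to arXiv:1107.5605.

\bibitem{BER05}
D.~S. Bernstein, {\em Matrix Mathematics}. Princeton University Press,
2005.

\bibitem{VP12}
S.~L. Vuglar and I.~R. Petersen, ``Singular perturbation approximations for
general linear quantum systems,'' in {\em Proc. 2nd Australian Control
Conference}, 2012, pp.~459--463; arXiv:1208.6155.

\bibitem{COB80}
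J.~D. Cobb, ``Descriptor variable and generalized singularly perturbed
systems: A geometric approach,'' Report R-882, Coordinated Science
Laboratory, University of Illinois at Urbana-Champaign, 1980.

\bibitem{WIL72}
J.~C. Willems, ``Dissipative dynamical systems, Part II: Linear systems
with quadratic supply rates,'' {\em Arch. Rational Mech. Anal.}, vol.~45,
pp.~352--393, 1972.

\bibitem{MSW06}
J.~Malinen, O.~J. Staffans, and G.~Weiss, ``When is a linear system
conservative?'' {\em Quart. Appl. Math.}, vol.~64, pp.~61--91, 2006.

\bibitem{CON78}
J.~B. Conway, {\em Functions of One Complex Variable I}, 2nd~ed. Springer,
1978.

\bibitem{GOU15}
J.~E. Gough, ``Characteristic operator functions for quantum
input-plant-output models and coherent control,'' arXiv:1404.3182v4, 2015.

\end{thebibliography}
\end{document}
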